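# A short proof that the error bound condition characterizes bounded multipliers in a safeguarded augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Prado and Secchin proved that four properties are equivalent at a feasible point of a nonlinear program whose data have locally Lipschitz continuous derivatives. Three are constraint qualifications: the local error bound, relaxed quasinormality, and a Polyak–Łojasiewicz inequality for the squared constraint violation. The fourth is that, for every objective function and every run of the inexact safeguarded augmented Lagrangian method, the computed multipliers stay bounded along subsequences converging to the point. We prove this theorem by one cycle of four short implications, using only compactness and first-order calculus. The proof needs no normal cones or second-order estimates, and it applies to all continuously differentiable data. When the conditions fail, the zero objective already admits a run with divergent multipliers. We also recover the Polyak–Łojasiewicz characterization of bounded multipliers at possibly infeasible points.

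**Keywords:** Augmented Lagrangian methods, Error bound, Relaxed quasinormality, Polyak–Łojasiewicz inequality

**AMS Classification:** 90C46, 90C30, 65K05

## 1 Introduction

A safeguarded augmented Lagrangian method (ALM) [1, 7] handles two sequences of multipliers. The estimates that enter the subproblems are kept in a fixed box. The multipliers computed from the subproblem solutions are unrestricted, and may diverge even when the primal iterates converge. Their boundedness along a convergent primal subsequence yields a Karush–Kuhn–Tucker (KKT) pair in the limit, so one wants to know which constraint systems guarantee it.

Boundedness was obtained under quasinormality in [2] and under *relaxed quasinormality* (RQN) in [5]. Andreani, Haeser, Prado and Secchin [4] then settled the question for data with locally Lipschitz continuous derivatives. They introduced the *Polyak–Łojasiewicz constraint qualification* (PŁCQ) and showed that it is necessary and sufficient for this guarantee. They also showed that it is equivalent to the *error bound* (EB) condition and to RQN [4, Theorems 3.1–3.3 and 4.1].

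Their proof rests on a technical lemma [4, Lemma 3.1]. It approximates normal vectors to the feasible set by gradients of a penalty function, through a result of [6], and controls the errors by second-order estimates. The lemma is used three times: for the necessity of PŁCQ, for the passage from PŁCQ to EB, and for the passage from PŁCQ to RQN. A second lemma leads from EB to PŁCQ, a separate estimate bounds the multipliers, and the boundedness theorem of [5] is imported.

Two other works cover parts of the theorem. Kanzow and Krüger [10, Theorem 3.7] prove that PŁCQ is sufficient for boundedness with $C^1$ constraints and a composite, locally Lipschitz objective. They refer to [4] for the remaining implications. Earlier, Li, Meng and Yang [11, Proposition 3.1] characterized error bounds for lower-$C^1$ functions, and their result contains the equivalence of EB and PŁCQ (see Remark 4.1). It does not address RQN or the algorithm. For the necessity statement and for the implication from EB to RQN, the only earlier proofs we know are those of [4].

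We prove the whole theorem (Theorem 3.1), for $C^1$ data, through the cycle

$$\text{RQN}\ \Longrightarrow\ \text{bounded multipliers}\ \Longrightarrow\ \text{PŁCQ}\ \Longrightarrow\ \text{EB}\ \Longrightarrow\ \text{RQN}.$$

The first and third implications have standard proofs, which we give in full and do not claim as new. The first is the theorem of [5], obtained by normalizing the multipliers. The third is the classical argument based on Ekeland's principle [8, 9, 12], which here amounts to minimizing one coercive function.

The simplification comes from this ordering and from the other two implications:

- Points at which the Polyak–Łojasiewicz inequality degenerates are already admissible iterates for the zero objective, with divergent multipliers (Lemma 3.2). There is no need to construct an objective or an auxiliary sequence.
- A multiplier that violates RQN defines a scalar function that is nonpositive on the feasible set and has zero gradient at the reference point. One application of the mean value theorem to this function contradicts EB (Lemma 4.2).

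Neither technical lemma of [4] is needed, and no result from the references is used in the proofs. Section 5 treats possibly infeasible points.

**Notation** Vectors are written in boldface, and $\boldsymbol v_+$ is the componentwise positive part of $\boldsymbol v$. The norm $\|\cdot\|$, the distance $\operatorname{dist}$ and the closed ball $\mathcal B[\boldsymbol x,\delta]$ are Euclidean. For $\boldsymbol F\colon\mathbb R^n\to\mathbb R^m$, the matrix $\nabla\boldsymbol F(\boldsymbol x)$ has columns $\nabla F_1(\boldsymbol x),\dots,\nabla F_m(\boldsymbol x)$.

## 2 Preliminaries

Consider the problem

$$\min_{\boldsymbol x\in\mathbb R^n} f(\boldsymbol x)\quad\text{s.t.}\quad \boldsymbol g(\boldsymbol x)\le\boldsymbol 0,\quad \boldsymbol h(\boldsymbol x)=\boldsymbol 0, \tag{1}$$

with feasible set $\Omega$. The functions $f\colon\mathbb R^n\to\mathbb R$, $\boldsymbol g\colon\mathbb R^n\to\mathbb R^p$ and $\boldsymbol h\colon\mathbb R^n\to\mathbb R^q$ are assumed continuously differentiable. To treat all $m:=p+q$ constraints together, put

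$$\boldsymbol F:=(\boldsymbol g,\boldsymbol h),\qquad \boldsymbol c:=(\boldsymbol g_+,\boldsymbol h),\qquad \mathcal C:=\mathbb R^p_+\times\mathbb R^q,\qquad \varphi:=\|\boldsymbol c\|,\qquad \Phi:=\tfrac12\varphi^2 .$$

The function $\varphi$ is continuous and vanishes exactly on $\Omega$. The function $\Phi$ is continuously differentiable, with $\nabla\Phi(\boldsymbol x)=\nabla\boldsymbol F(\boldsymbol x)\boldsymbol c(\boldsymbol x)$. For $\rho>0$ and $\boldsymbol y=(\boldsymbol\mu,\boldsymbol\lambda)\in\mathcal C$, the augmented Lagrangian is

$$\mathcal L_\rho(\boldsymbol x,\boldsymbol y):=f(\boldsymbol x)+\frac\rho2\left(\Big\|\Big(\boldsymbol g(\boldsymbol x)+\frac{\boldsymbol\mu}{\rho}\Big)_+\Big\|^2+\Big\|\boldsymbol h(\boldsymbol x)+\frac{\boldsymbol\lambda}{\rho}\Big\|^2\right).$$

We study the same method as [4, Algorithm 1].

---

**Algorithm 1** Safeguarded ALM.

**Step 1** (*Parameters*) Fix a nonempty box $\mathcal Y=[0,\mu_{\max}]^p\times[\lambda_{\min},\lambda_{\max}]^q$, numbers $\gamma>1$ and $r\in(0,1)$, and positive tolerances $\theta_k\to0$. Choose $\bar{\boldsymbol y}^1=(\bar{\boldsymbol\mu}^1,\bar{\boldsymbol\lambda}^1)\in\mathcal Y$ and $\rho_1>0$, and let $k=1$.

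**Step 2** (*Subproblem*) Find $\boldsymbol x^k$ with $\|\nabla_{\boldsymbol x}\mathcal L_{\rho_k}(\boldsymbol x^k,\bar{\boldsymbol y}^k)\|\le\theta_k$.

**Step 3** (*Multipliers*) Let $\boldsymbol y^k=(\boldsymbol\mu^k,\boldsymbol\lambda^k):=\big((\bar{\boldsymbol\mu}^k+\rho_k\boldsymbol g(\boldsymbol x^k))_+,\ \bar{\boldsymbol\lambda}^k+\rho_k\boldsymbol h(\boldsymbol x^k)\big)$.

**Step 4** (*Penalty*) Let $\boldsymbol V^k:=\min\{-\boldsymbol g(\boldsymbol x^k),\bar{\boldsymbol\mu}^k/\rho_k\}$, componentwise, and $E_k:=\max\{\|\boldsymbol V^k\|,\|\boldsymbol h(\boldsymbol x^k)\|\}$. If $k=1$ or $E_k\le rE_{k-1}$, keep $\rho_{k+1}=\rho_k$. If not, take any $\rho_{k+1}\ge\gamma\rho_k$.

**Step 5** (*Safeguard*) Take any $\bar{\boldsymbol y}^{k+1}\in\mathcal Y$, increase $k$ by one, and go to Step 2.

---

A *run* is any infinite sequence $\{(\boldsymbol x^k,\boldsymbol y^k,\bar{\boldsymbol y}^k,\rho_k)\}$ that obeys these rules. Every run satisfies

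$$\|\nabla f(\boldsymbol x^k)+\nabla\boldsymbol F(\boldsymbol x^k)\boldsymbol y^k\|\le\theta_k\qquad\text{and}\qquad\|\boldsymbol y^k-\rho_k\boldsymbol c(\boldsymbol x^k)\|\le\|\bar{\boldsymbol y}^k\|. \tag{2}$$

The first inequality is Step 2 written out. The second follows from $|a_+-b_+|\le|a-b|$. Both right-hand sides are bounded in $k$.

The following conditions are those of [4, Definitions 2.1–2.3]. Writing $\varphi$ in place of $\Phi^{1/2}$ only rescales the constants.

**Definition 2.1** ([5]). *RQN holds at $\boldsymbol x^*\in\Omega$ if there are no vector $\boldsymbol w\in\mathcal C\setminus\{\boldsymbol 0\}$ and sequence $\boldsymbol x^k\to\boldsymbol x^*$ such that*

1. *$\nabla\boldsymbol F(\boldsymbol x^*)\boldsymbol w=\boldsymbol 0$;*
2. *$w_ic_i(\boldsymbol x^k)>0$ for all $k$ whenever $w_i\ne0$;*
3. *$c_i(\boldsymbol x^k)=o(t_k)$ whenever $w_i=0$, where $t_k:=\min_{w_j\ne0}|c_j(\boldsymbol x^k)|$.*

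**Definition 2.2.** *EB holds at $\boldsymbol x^*\in\Omega$ if, for some $\kappa,\delta>0$,*

$$\operatorname{dist}(\boldsymbol x,\Omega)\le\kappa\,\varphi(\boldsymbol x)\quad\text{for all }\boldsymbol x\in\mathcal B[\boldsymbol x^*,\delta]. \tag{3}$$

**Definition 2.3** ([4]). *PŁCQ holds at $\boldsymbol x^*\in\Omega$ if, for some $\nu,\delta>0$,*

$$\varphi(\boldsymbol x)\le\nu\|\nabla\Phi(\boldsymbol x)\|\quad\text{for all }\boldsymbol x\in\mathcal B[\boldsymbol x^*,\delta]. \tag{4}$$

## 3 Boundedness of the computed multipliers

The next statement contains Theorems 3.1, 3.2, 3.3 and 4.1 and Corollary 4.1 of [4].

**Theorem 3.1.** *Let $\boldsymbol g$ and $\boldsymbol h$ be continuously differentiable and let $\boldsymbol x^*\in\Omega$. The following are equivalent.*

*(a) RQN holds at $\boldsymbol x^*$.*

*(b) For every continuously differentiable $f$, every run of Algorithm 1, and every infinite $\mathbb K\subset\mathbb N$ with $\lim_{k\in\mathbb K}\boldsymbol x^k=\boldsymbol x^*$, the sequence $\{\boldsymbol y^k\}_{k\in\mathbb K}$ is bounded.*

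*(c) PŁCQ holds at $\boldsymbol x^*$.*

*(d) EB holds at $\boldsymbol x^*$.*

*If these conditions fail, there is a run with $f\equiv0$ such that $\boldsymbol x^k\to\boldsymbol x^*$ and $\|\boldsymbol y^k\|\to\infty$.*

This section proves the two implications that involve the algorithm. The other two are proved in Section 4. We begin with the result of [5].

**Lemma 3.1.** *If RQN holds at $\boldsymbol x^*\in\Omega$, then (b) holds.*

*Proof.* Suppose that (b) fails. Along a subsequence of some run we then have $\boldsymbol x^k\to\boldsymbol x^*$, $\|\boldsymbol y^k\|\to\infty$ and $\boldsymbol y^k/\|\boldsymbol y^k\|\to\boldsymbol w\in\mathcal C\setminus\{\boldsymbol 0\}$. Divide both inequalities in (2) by $\|\boldsymbol y^k\|$ and take limits. With $s_k:=\rho_k/\|\boldsymbol y^k\|>0$, this gives

$$\nabla\boldsymbol F(\boldsymbol x^*)\boldsymbol w=\boldsymbol 0\qquad\text{and}\qquad s_k\boldsymbol c(\boldsymbol x^k)\to\boldsymbol w.$$

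The first relation is item 1 of Definition 2.1. The second gives item 2 once finitely many terms are discarded. It also gives $s_kt_k\to\min_{w_j\neq0}|w_j|>0$, while $s_kc_i(\boldsymbol x^k)\to0$ whenever $w_i=0$. Taking quotients yields item 3. Hence RQN fails. □

For the next implication, note that $\mathcal L_\rho=\rho\Phi$ when the objective and the safeguarded estimates are zero. Step 2 then asks that $\rho\|\nabla\Phi\|$ be small, while the computed multiplier has norm $\rho\varphi$. Failure of (4) allows the first quantity to be small and the second large.

To satisfy Step 4, we visit each point twice. Zero safeguards and repeated iterates are also used in [4], following [3]. The zero objective appears in [4, Section 5] for infeasible stationary points of $\Phi$.

**Lemma 3.2.** *Suppose that PŁCQ fails at $\boldsymbol x^*\in\Omega$. For any $\gamma$, $r$ and $\{\theta_k\}$ as in Step 1, and any box $\mathcal Y$ containing $\boldsymbol 0$, there is a run with $f\equiv0$ such that $\boldsymbol x^k\to\boldsymbol x^*$ and $\|\boldsymbol y^k\|\to\infty$.*

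*Proof.* Let $e(\boldsymbol x):=\max\{\|\boldsymbol g(\boldsymbol x)_+\|,\|\boldsymbol h(\boldsymbol x)\|\}$, so that $e\le\varphi\le\sqrt2\,e$. Since (4) fails for all $\nu$ and $\delta$, there is a sequence of infeasible points tending to $\boldsymbol x^*$ along which $\|\nabla\Phi\|/e\to0$. Along it $e\to0$ as well, because $\boldsymbol x^*$ is feasible. We can therefore extract a subsequence $\{\boldsymbol z^j\}$ such that, with $e_j:=e(\boldsymbol z^j)>0$,

$$\frac{j}{e_j}\|\nabla\Phi(\boldsymbol z^j)\|\le\min\{\theta_{2j-1},\theta_{2j}\}\qquad\text{and}\qquad e_{j+1}\le\min\{r,1/\gamma\}\,e_j \tag{5}$$

for all $j\ge1$. Define

$$\boldsymbol x^k:=\boldsymbol z^j,\qquad\rho_k:=j/e_j,\qquad\bar{\boldsymbol y}^k:=\boldsymbol 0\qquad\text{for }k\in\{2j-1,2j\}.$$

Step 2 holds by the first inequality in (5). In Step 4 we have $\boldsymbol V^k=-\boldsymbol g(\boldsymbol z^j)_+$, so $E_k=e_j$. There are two cases.

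- If $k=2j-1$, then $k=1$ or $E_k=e_j\le re_{j-1}=rE_{k-1}$. Step 4 requires $\rho_{k+1}=\rho_k$, which holds.
- If $k=2j$, then $E_k=E_{k-1}>0$ and the test fails. Step 4 requires $\rho_{k+1}\ge\gamma\rho_k$, which holds because $(j+1)/e_{j+1}\ge\gamma j/e_j$.

Thus we have defined a run, and Step 3 gives $\|\boldsymbol y^k\|=j\varphi(\boldsymbol z^j)/e_j\ge j$. □

**Remark 3.1.** The proof of Lemma 3.1 uses the objective and the safeguards only through the boundedness of $\nabla f(\boldsymbol x^k)$ and $\bar{\boldsymbol y}^k$ on $\mathbb K$. It therefore covers the varying safeguards of [4, Remark 3.1].

Lemma 3.2 adapts to a box that does not contain the origin. Fix $(\boldsymbol 0,\bar{\boldsymbol\lambda})\in\mathcal Y$, use it as $\bar{\boldsymbol y}^k$ for all $k$, and take $f=-\bar{\boldsymbol\lambda}^T\boldsymbol h$. Then $\nabla_{\boldsymbol x}\mathcal L_{\rho_k}=\rho_k\nabla\Phi$ and $E_k$ are as before, and $\boldsymbol y^k$ changes by a constant vector.

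## 4 Characterizing the error bound condition

### 4.1 From the Polyak–Łojasiewicz condition to the error bound

Inequality (4) says that $\|\nabla\varphi\|\ge1/\nu$ at infeasible points near $\boldsymbol x^*$. It is classical that a lower bound of this kind yields an error bound [9, 12]. In $\mathbb R^n$ the argument is as follows.

**Lemma 4.1.** *PŁCQ at $\boldsymbol x^*\in\Omega$ implies EB at $\boldsymbol x^*$.*

*Proof.* Let $\nu$ and $\delta$ be as in (4), and fix $\boldsymbol x\in\mathcal B[\boldsymbol x^*,\delta/2]$. Let $\boldsymbol z$ be a global minimizer of the continuous coercive function

$$\boldsymbol u\mapsto\|\boldsymbol u-\boldsymbol x\|+2\nu\varphi(\boldsymbol u).$$

Comparison with $\boldsymbol u=\boldsymbol x^*$ gives $\|\boldsymbol z-\boldsymbol x\|\le\delta/2$, so $\boldsymbol z\in\mathcal B[\boldsymbol x^*,\delta]$. Comparison with $\boldsymbol u=\boldsymbol x$ gives $\|\boldsymbol z-\boldsymbol x\|\le2\nu\varphi(\boldsymbol x)$. Hence EB follows, with $\kappa=2\nu$, once we show that $\boldsymbol z\in\Omega$.

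If $\boldsymbol z\notin\Omega$, then $\varphi=\sqrt{2\Phi}$ is differentiable at $\boldsymbol z$, and (4) gives $\|\nabla\varphi(\boldsymbol z)\|=\|\nabla\Phi(\boldsymbol z)\|/\varphi(\boldsymbol z)\ge1/\nu$. On the other hand, minimality and the triangle inequality give

$$2\nu\big(\varphi(\boldsymbol z)-\varphi(\boldsymbol u)\big)\le\|\boldsymbol u-\boldsymbol z\|\quad\text{for all }\boldsymbol u.$$

Taking $\boldsymbol u=\boldsymbol z-t\nabla\varphi(\boldsymbol z)$, dividing by $t$ and letting $t\downarrow0$, we obtain $\|\nabla\varphi(\boldsymbol z)\|\le1/(2\nu)$, a contradiction. □

### 4.2 From the error bound to relaxed quasinormality

**Lemma 4.2.** *EB at $\boldsymbol x^*\in\Omega$ implies RQN at $\boldsymbol x^*$.*

*Proof.* Suppose that (3) holds and that $\boldsymbol w\in\mathcal C\setminus\{\boldsymbol 0\}$ and $\boldsymbol x^k\to\boldsymbol x^*$ satisfy items 1–3 of Definition 2.1. Put

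$$\psi:=\boldsymbol w^T\boldsymbol F\qquad\text{and}\qquad\alpha:=\min_{w_i\ne0}|w_i|>0.$$

Then $\psi\le0$ on $\Omega$ because $\boldsymbol w\in\mathcal C$, and $\nabla\psi(\boldsymbol x^*)=\boldsymbol 0$ by item 1.

By item 2, $w_iF_i(\boldsymbol x^k)=|w_i||c_i(\boldsymbol x^k)|>0$ whenever $w_i\ne0$. By item 3, for large $k$ the largest of the numbers $|c_i(\boldsymbol x^k)|$ occurs at such an index. Therefore, for large $k$,

$$\psi(\boldsymbol x^k)\ge\alpha\max_i|c_i(\boldsymbol x^k)|\ge\frac{\alpha}{\sqrt m}\,\varphi(\boldsymbol x^k)>0. \tag{6}$$

Let $\boldsymbol z^k$ be a point of the closed set $\Omega$ nearest to $\boldsymbol x^k$. For large $k$, the mean value theorem and (3) give a point $\boldsymbol\xi^k$ on the segment between $\boldsymbol z^k$ and $\boldsymbol x^k$ such that

$$\psi(\boldsymbol x^k)\le\psi(\boldsymbol x^k)-\psi(\boldsymbol z^k)=\nabla\psi(\boldsymbol\xi^k)^T(\boldsymbol x^k-\boldsymbol z^k)\le\kappa\|\nabla\psi(\boldsymbol\xi^k)\|\,\varphi(\boldsymbol x^k). \tag{7}$$

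By (6) and (7), $\|\nabla\psi(\boldsymbol\xi^k)\|\ge\alpha/(\kappa\sqrt m)$. But $\|\boldsymbol x^k-\boldsymbol z^k\|\le\|\boldsymbol x^k-\boldsymbol x^*\|\to0$, so $\boldsymbol\xi^k\to\boldsymbol x^*$ and $\nabla\psi(\boldsymbol\xi^k)\to\boldsymbol 0$. This is a contradiction. □

*Proof of Theorem 3.1.* Lemmas 3.1, 3.2, 4.1 and 4.2 give, in this order, (a) ⇒ (b) ⇒ (c) ⇒ (d) ⇒ (a). The last assertion is Lemma 3.2. □

**Remark 4.1.** Since $\varphi(\boldsymbol x)=\max\{\boldsymbol w^T\boldsymbol F(\boldsymbol x):\boldsymbol w\in\mathcal C,\ \|\boldsymbol w\|\le1\}$, the function $\varphi$ is lower-$C^1$. Thus (c) ⇔ (d) also follows from [11, Proposition 3.1]. Nearest points and the mean value theorem are used in the proof of that proposition, and in [4, Lemma 4.2], to pass from EB to a gradient bound. The relevant multipliers there are the normalized residuals $\boldsymbol c/\varphi$ and their limits. A multiplier in Definition 2.1 need only share the signs of the dominant residuals. Inequality (6) shows that this is enough.

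The continuity of the derivatives cannot be dropped from Theorem 3.1.

**Example 4.1.** Take $n=1$ and the single equality constraint given by $h(x)=x+2x^2\sin(1/x)$, with $h(0)=0$. This function is differentiable and locally Lipschitz. RQN holds at $0$ because $h'(0)=1$, and EB holds because $|h(x)|\ge|x|/2$ for $|x|\le1/4$.

However, $h'(1/(j\pi))=1-2(-1)^j$ alternates in sign. So $h'$, and with it $\Phi'$, vanishes at infeasible points arbitrarily close to $0$, and PŁCQ fails. The proof of Lemma 3.2 does not use continuity of the derivatives, so it produces a run with divergent multipliers.

## 5 Accumulation points not known to be feasible

Following [4], we say that *Extended-PŁCQ* holds at an arbitrary $\boldsymbol x^*\in\mathbb R^n$ if (4) holds for some $\nu,\delta>0$. The characterization in [4, Section 5] also carries over to $C^1$ data, by essentially the reasoning given there.

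**Corollary 5.1.** *Let $\boldsymbol g$ and $\boldsymbol h$ be continuously differentiable and let $\boldsymbol x^*\in\mathbb R^n$. Statement (b) of Theorem 3.1 holds at $\boldsymbol x^*$ if and only if Extended-PŁCQ does. In that case, if a run with a continuously differentiable objective accumulates at $\boldsymbol x^*$, then $\boldsymbol x^*$ is a feasible KKT point of (1).*

*Proof.* For feasible $\boldsymbol x^*$, the equivalence is part of Theorem 3.1. Let $\boldsymbol x^*$ be infeasible. By continuity, Extended-PŁCQ then means that $\nabla\Phi(\boldsymbol x^*)\ne\boldsymbol 0$.

If $\nabla\Phi(\boldsymbol x^*)=\boldsymbol 0$, take $f\equiv0$, $\bar{\boldsymbol y}^k=\boldsymbol 0$ and $\boldsymbol x^k=\boldsymbol x^*$, with $\rho_1=\rho_2=1$ and $\rho_{k+1}=\gamma\rho_k$ for $k\ge2$. This is a run with $\|\boldsymbol y^k\|=\rho_k\varphi(\boldsymbol x^*)\to\infty$, so (b) fails.

If $\nabla\Phi(\boldsymbol x^*)\ne\boldsymbol 0$, then no run accumulates at $\boldsymbol x^*$, and (b) holds vacuously. Indeed, suppose that $\lim_{k\in\mathbb K}\boldsymbol x^k=\boldsymbol x^*$. By (2), the vectors $\rho_k\nabla\Phi(\boldsymbol x^k)=\nabla\boldsymbol F(\boldsymbol x^k)\rho_k\boldsymbol c(\boldsymbol x^k)$ are bounded on $\mathbb K$, so the nondecreasing sequence $\{\rho_k\}$ is bounded. The test in Step 4 then succeeds for all large $k$, whence $E_k\to0$. Since $\|\boldsymbol g(\boldsymbol x^k)_+\|\le\|\boldsymbol V^k\|$, the point $\boldsymbol x^*$ is feasible, a contradiction.

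Finally, assume Extended-PŁCQ and let $\lim_{k\in\mathbb K}\boldsymbol x^k=\boldsymbol x^*$. We have just seen that $\boldsymbol x^*$ must be feasible. By (b), we may shrink $\mathbb K$ so that $\lim_{k\in\mathbb K}\boldsymbol y^k=\boldsymbol y\in\mathcal C$. Then (2) gives $\nabla f(\boldsymbol x^*)+\nabla\boldsymbol F(\boldsymbol x^*)\boldsymbol y=\boldsymbol 0$.

For complementarity, let $g_i(\boldsymbol x^*)<0$. Either $\rho_k\to\infty$ or, as above, $V_i^k\to0$. In both cases $\lim_{k\in\mathbb K}\bar\mu_i^k/\rho_k=0$. Hence $\mu_i^k=\rho_k\big(g_i(\boldsymbol x^k)+\bar\mu_i^k/\rho_k\big)_+=0$ for all large $k\in\mathbb K$. □

## 6 Final remarks

The theorem of Andreani, Haeser, Prado and Secchin follows from four elementary steps: a normalization, an explicit run, one minimization, and one application of the mean value theorem. None of them involves a second-order remainder, which is why continuous differentiability is enough.

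As in [4], necessity refers to all runs that Algorithm 1 allows. The run in Lemma 3.2 uses inexact subproblem solutions, a suitably chosen $\rho_1$, and the freedom in Steps 4 and 5. We make no claim of necessity for implementations that remove this freedom, for instance by minimizing each subproblem globally. The sufficiency statement applies to every implementation of Algorithm 1.
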